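# Lifelong Learning with Possibly Dependent Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifelong learning bound of Pentina and Lampert for dependent tasks loses a factor equal to the square root of the fractional chromatic number of the dependency graph. This price is paid as soon as dependence is permitted, whether or not it occurs. We ask how tight a bound that is valid for all dependencies permitted by a graph can be when the tasks are in fact i.i.d.

Consider $n$ tasks, graphs of degree below $\Delta$, a finite set of $N\ge(64n)^4$ priors and a failure probability $\delta\le 1/8$. Put $L=\log(1/\delta)$ and $K=\log(N/\delta)$, and cap all rates at one. If one assumes only that pairwise non-adjacent tasks are mutually independent, the answer for the worst graph is $\sqrt{K/n}+\Delta K/n$, up to constants. If every task is independent of all its non-neighbors jointly, and $\Delta K\log n\le n/20$, it is $\sqrt{K/n}+\Delta L/n$. The complexity of the set of priors then no longer multiplies the degree. An example based on expanders shows that this can fail when $\Delta K/n$ is large. We also determine the optimal order for every schedule of two-player games, and for changing environments under a delayed constant quality assumption.

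## 1 Introduction

A lifelong learner uses the tasks it has solved to choose an inductive bias for future ones, and a generalization bound tells it how far this choice can be trusted. Baxter [1] proved such bounds for i.i.d. tasks. Pentina and Lampert [2] allowed the tasks to depend on each other along the edges of a graph. In their example tasks are chess games, and two games may be dependent if they share a player. They also allowed the environment to change, provided that every transfer algorithm keeps a constant expected quality.

Their bound for dependent tasks splits the tasks into independent groups, following Janson [3] and Ralaivola et al. [4]. For $N$ priors, and with its free parameter tuned, its environment-level term has order $\sqrt{\chi^*K/n}$, where $\chi^*$ is the fractional chromatic number. However, the graph usually records only where dependence cannot be excluded. We know who played whom, but not whether it mattered.

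Later bounds use weights and other graph parameters [5, 6], or improve when the dependence is weak but need its strength as an input [7, 8]. Bounds that adapt to the data are known for special structures, such as U-statistics [9] and regenerative processes [10]. Applying an inequality for a single mean to $N$ priors through a union bound replaces $L$ by $K$ in every term. For sequences this can be avoided with the empirical Rademacher complexity of blocks [11], but a general graph has no such blocks. We are not aware of a bound for general graphs that separates $\log N$ from the degree, or of lower bounds that say when this is possible.

In this work we require validity for all laws that respect the graph, and we measure tightness on i.i.d. tasks. This is the usual formulation of adaptation for confidence sets [12]. We treat finite sets of priors, with $N\ge n$ throughout and $N\ge(64n)^4$ in two of the lower bounds.

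First, we show that the answer depends on the meaning of a dependency graph. Two definitions that give the same chromatic bound lead to the different remainders $\Delta K/n$ and $\Delta L/n$. The second holds on every graph when $\Delta K\log n\le n/20$, and an example shows that a restriction of this kind is necessary. For the chess example no such restriction is needed, and we find the optimal order for every schedule. In a round-robin tournament of $p$ players with fixed $\delta$, the chromatic bound is informative for $K\ll p$. Under the stronger definition the optimal bound is informative for $K\ll p^2$.

Second, we weaken the constant quality assumption of [2] so that it holds only with a delay of $k$ tasks. On i.i.d. tasks the optimal price of this is an additive term $kL/n$.

## 2 Preliminaries

We use the setting of [2]. The learner observes tasks $t_1,\dots,t_n$ through training sets $S_1,\dots,S_n$ of size $m$, and the loss takes values in $[0,1]$. There are priors $P_1,\dots,P_N$ with a uniform hyper-prior. From $P_j$ and $S_i$ a base learner produces a posterior $Q_{ij}$, with expected error $\mathrm{er}_{ij}$ and training error $\widehat{\mathrm{er}}_{ij}$. We want to bound $\mathrm{er}(j)=\mathbf E\,\mathrm{er}_{ij}$ for all $j$ simultaneously. Averaging then gives a bound for every hyper-posterior.

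Throughout, $N\ge n\ge2$, $\delta\le1/8$, $L=\log(1/\delta)$ and $K=\log(N/\delta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $a/0=\infty$.

Define the observable quantities

$$X_{ij}=\min\Big\{1,\ \widehat{\mathrm{er}}_{ij}+\frac{\mathrm{KL}(Q_{ij}\|P_j)}{\sqrt m}\Big\}.$$

By the single-task PAC-Bayesian bound [2, Theorem 1], conditionally on the task, $\mathrm{er}_{ij}-X_{ij}$ exceeds $(1/8+t)/\sqrt m$ with probability at most $e^{-t}$. Integrating over $t$ gives

$$\mathbf E\,\mathrm{er}_{ij}\le \mathbf E X_{ij}+\frac{9}{8\sqrt m}.\tag{1}$$

This accounts for the within-task terms of [2]. It remains to bound the common mean $\mu$ of the identically distributed rows $X_i=(X_{ij})_j\in[0,1]^N$.

Let $\Gamma$ be a graph on $\{1,\dots,n\}$. We write $\Gamma[v]$ for the set consisting of $v$ and its neighbors, and $\Gamma[M]=\bigcup_{v\in M}\Gamma[v]$. We consider two assumptions.

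- **(A1)** For every independent set $I$ of $\Gamma$, the rows $(X_i)_{i\in I}$ are mutually independent.
- **(A2)** Every row $X_v$ is independent of the family $(X_i)_{i\notin\Gamma[v]}$.

Both pass from the tasks to the rows, and (A2) implies (A1). The definition in [2] speaks only of pairs of tasks, but the proof there applies Hoeffding's lemma to independent sets and thus uses (A1). Assumption (A2) is the definition in [3].

**Definition 1** (Certificate). *A certificate is a function $B=(B_1,\dots,B_N)$ of the rows. It is valid for a family of laws if, under each of them, $\mu_j\le B_j$ for all $j$ with probability at least $1-\delta$.*

**Definition 2** (Width). *The width of $B$ is the infimum of all $\varepsilon$ such that, whenever the rows are i.i.d., $B_j\le\mu_j+\varepsilon$ for all $j$ with probability at least $3/4$. We denote by $\varepsilon_1(\Gamma)$ and $\varepsilon_2(\Gamma)$ the optimal widths of certificates valid under (A1) and under (A2).*

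Clearly $\varepsilon_2(\Gamma)\le\varepsilon_1(\Gamma)\le1$. One can always take the minimum of a certificate and the chromatic bound, each at level $\delta/2$. A small width therefore costs only a constant factor on tasks that are really dependent.

Our lower bounds use rows in $\{0,1\}^N$, and every law of such rows arises from a lifelong learning problem. Identify $x\in\{0,1\}^N$ with the task concentrated on the example $(x,0)$, use the $0/1$-loss, let $P_j$ be the point mass at $h_j(x)=x_j$, and let the base learner return its prior. Then $X_i$ is the task itself and $\mu_j=\mathrm{er}(j)$. The lower bounds thus apply to any bound computed from the training sets, for every $m$.

## 3 Dependent tasks

We begin with the upper bound under (A2). For every candidate mean $u\in[0,1]^N$ we bet against the hypothesis $\mu=u$, and we keep the candidates against which the bet does not succeed [13]. To avoid a union bound, we bet on a single suspicious prior. It is selected by the exponential mechanism [14], as in the monitor argument of [15], from tasks that are not adjacent to those we bet on. The selection must not reveal much about which tasks these are. We ensure this with a score adapted from the shifted inverse mechanism [16] and its extension to non-monotone functions [17].

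**Theorem 1.** *Let $R$ and $T$ be disjoint sets of at least $n_0>0$ vertices each. Suppose that $|\Gamma[v]\cap T|\le\Delta$ and $|\Gamma[v]\cap R|\le\Delta'$ for all $v\in T$, where $\Delta'\le\Delta$ and $\Delta'K\le n_0/4$. Then*

$$\varepsilon_2(\Gamma)\lesssim\sqrt{\frac K{n_0}}+\frac{K\sqrt{\Delta'\log n}}{n_0}+\frac{\Delta L}{n_0}.\tag{2}$$

*Proof.* Let $\eta$ be the right hand side of (2) multiplied by a large absolute constant $C_0$. We may assume $\eta<1$. Put

$$s=\Big\lfloor \frac{n_0}{4\Delta}\Big\rfloor,\qquad J=\lceil\log N\rceil,\qquad\lambda=\frac{160L}{\eta s}.$$

Then $J+1\le K$, and for large $C_0$ we have $s\ge n_0/(8\Delta)\ge1$ and $\lambda\le1/2$.

*The score.* Let $M$ be a multiset of vertices of $T$, with size $|M|$ counted with multiplicity. An *extension* of $M$ is such a multiset $M'\supseteq M$ with $|M'|\le s+J$. Put $R(M)=R\setminus\Gamma[M]$. If $|M|\le s+J$, then $|R(M)|\ge|R|/2$, and we write $\bar x_j(M)$ for the average of $X_{vj}$ over $v\in R(M)$.

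For a prior $j$ and a number $\tau$, call $M$ *clear* if $\bar x_j(M')\ge\tau$ for every extension $M'$ of $M$. Multisets of size greater than $s+J$ are clear, and so are all supersets of a clear multiset. Define

$$d_{j,\tau}(M)=\min\{|M'|:\ M'\supseteq M,\ M'\text{ is clear}\}.$$

This score depends only on the rows in $R(M)$. If $M'\supseteq M$ is clear, then $M'+v$ is a clear superset of $M+v$. Hence

$$d_{j,\tau}(M+v)-d_{j,\tau}(M)\in\{0,1\}.\tag{3}$$

Moreover, for $|M|\le s$,

$$d_{j,\tau}(M)=\begin{cases}|M|&\text{if }\bar x_j(M')\ge\tau\text{ for all extensions }M',\\ s+J+1&\text{if }\bar x_j(M')<\tau\text{ for all extensions }M'.\end{cases}\tag{4}$$

*The certificate.* For a candidate $u$, let $\tau_j$ be the multiple of $\eta$ in $(u_j-2\eta,\,u_j-\eta]$. Let $q^u_M$ be the distribution on priors with $q_M^u(j)\propto\exp d_{j,\tau_j}(M)$.

Draw $v_1,\dots,v_s$ independently and uniformly from $T$, and let $M$ be their multiset. Put

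$$U_i=T\setminus\Gamma[\{v_1,\dots,v_{i-1}\}],\qquad I_i=\mathbb 1[v_i\in U_i].$$

Then $|U_i|\ge3|T|/4$. The vertices $v_i$ with $I_i=1$ are distinct and form an independent set. Writing $\mathbf E_{\mathbf v}$ for the average over the draw, define

$$\Phi(u)=\mathbf E_{\mathbf v}\sum_jq_M^u(j)\prod_{i=1}^s\big(1+\lambda I_i(u_j-X_{v_ij})\big),\qquad B_j=\sup\{u_j:\Phi(u)<1/\delta\},$$

with $\sup\emptyset=0$.

*Validity.* Fix the draw. By (A2), each row $X_{v_i}$ with $I_i=1$ is independent of the other such rows together with the rows in $R(M)$. Therefore

$$\mathbf E\Big[\prod_{i=1}^s\big(1+\lambda I_i(\mu_j-X_{v_ij})\big)\ \Big|\ (X_v)_{v\in R(M)}\Big]\le1.\tag{5}$$

The weights $q^\mu_M$ are determined by the conditioning, so $\mathbf E\,\Phi(\mu)\le1$. Since $\Phi\ge0$, Markov's inequality gives $\Phi(\mu)<1/\delta$ with probability at least $1-\delta$. On this event $B_j\ge\mu_j$ for all $j$.

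*Width.* Let the rows be i.i.d., and let $M_i$ be $M$ with $v_i$ removed. Call step $i$ *good* if the following two conditions hold.

- **(G1)** $|\bar x_j(M')-\mu_j|<\eta/2$ for all $j$ and all extensions $M'$ of $M_i$.
- **(G2)** For all $j$ and $u$, the ratios $r_v=q^u_{M_i+v}(j)/q^u_{M_i}(j)$ satisfy $\sum_{v\in U_i}r_v(X_{vj}-\mu_j)\le\eta|T|/16$.

Goodness does not depend on $v_i$, and it involves only the rows in $R\cup U_i$. Lemma 1 in the supplementary material shows that, for every fixed draw, step $i$ is bad with probability at most $e^{-84K}$. Define

$$\Pi_i(j)=\prod_{l\le i}\big(1+\lambda I_l(\eta/2+\mu_j-X_{v_lj})\big),\qquad b_i=\mathbf E_{\mathbf v}\Big[\mathbb 1[\text{step }i\text{ is bad}]\sum_j\Pi_{i-1}(j)\Big].$$

For a fixed draw, $\Pi_{i-1}(j)$ depends only on rows outside $R\cup U_i$, so it is independent of the indicator. Its mean is at most $(1+\lambda\eta/2)^s\le e^{80L}$. Thus

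$$\mathbf E\sum_ib_i\le N^2e^{80L-84K}\le\delta/8,$$

and $\sum_ib_i\le1/8$ with probability at least $1-\delta$. This event does not refer to any particular candidate. Fix data for which it holds.

Let $u$ be any candidate with $u_{j^*}\ge\mu_{j^*}+3\eta$ for some $j^*$. We show that $\Phi(u)\ge1/\delta$. Call $j$ *live* if $\tau_j>\mu_j-\eta/2$, and put

$$a_i=\mathbf E_{\mathbf v}\sum_{j\text{ live}}q^u_M(j)\,\Pi_i(j).$$

A live prior has $u_j\ge\mu_j+\eta/2$, so $\Phi(u)\ge a_s$.

If step 1 is good, then by (G1) and (4) the score of $j^*$ at $M$ is $s+J+1$, while every prior that is not live has score $s$. These priors have total weight at most $Ne^{-J-1}\le1/2$. Hence $a_0\ge1/2-b_1$.

Next fix all drawn vertices except $v_i$, and suppose that step $i$ is good. By (3), the ratios in (G2) lie in $[1/e,e]$. Therefore

$$\sum_{v\in U_i}r_v\Big(\frac\eta2+\mu_j-X_{vj}\Big)\ge\Big(\frac3{8e}-\frac1{16}\Big)\eta|T|\ge\frac\eta{40}\sum_{v\in T}r_v.$$

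With $\gamma=1+\lambda\eta/40$, this says that

$$\mathbf E_{v_i}\big[q^u_M(j)\Pi_i(j)\big]\ge\gamma\,\mathbf E_{v_i}\big[q^u_M(j)\Pi_{i-1}(j)\big].$$

Discarding the draws for which step $i$ is bad, we obtain $a_i\ge\gamma(a_{i-1}-b_i)$. Consequently

$$\Phi(u)\ge\gamma^s\Big(a_0-\sum_ib_i\Big)\ge\frac14e^{\lambda\eta s/80}=\frac1{4\delta^2}\ge\frac1\delta.$$

So $B_j\le\mu_j+3\eta$ for all $j$. $\square$

Under (A1) the rows that select the prior need not be independent of the rows we bet on. We then use a union bound instead.

**Theorem 2.** *If $T$ is nonempty and $|\Gamma[v]\cap T|\le\Delta$ for all $v\in T$, then $\varepsilon_1(\Gamma)\lesssim\sqrt{K/|T|}+\Delta K/|T|$.*

*Proof.* Let $\eta$ be $C_0$ times the claimed bound, and assume $\eta<1$. Take $s=\lfloor|T|/(4\Delta)\rfloor$ and $\lambda=160K/(\eta s)\le 1/2$. For $u\in[0,1]$ define

$$\Phi_j(u)=\mathbf E_{\mathbf v}\prod_i\big(1+\lambda I_i(u-X_{v_ij})\big),\qquad B_j=\sup\{u:\Phi_j(u)<e^K\}.$$

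By (A1), $\mathbf E\,\Phi_j(\mu_j)=1$, so $B$ is valid.

For i.i.d. rows, call step $i$ good if (G2) holds with $r\equiv1$. By Hoeffding's inequality this fails with probability at most $Ne^{-\eta^2|T|/128}\le e^{-84K}$. As before, $\mathbf E\sum_ib_i\le N^2e^{-4K}\le\delta/8$. When $\sum_i b_i\le1/8$, the same recursion applied to $a_i=\mathbf E_{\mathbf v}\Pi_i(j)$, with $a_0=1$, gives $\Phi_j(u)\ge e^{2K}/4\ge e^K$ for all $j$ and all $u\ge\mu_j+\eta/2$. $\square$

We turn to lower bounds. Let $\pi$ be the uniform distribution on $\{0,1\}^N$, and write $\xi_{ij}=2X_{ij}-1$. In the next two theorems the vertices are partitioned into $\kappa\ge0$ nonempty cliques and a remaining set $V_0$.

**Theorem 3.** $\varepsilon_2(\Gamma)\gtrsim\min\big\{1,\ L/\kappa,\ \sqrt{K/|V_0|}\big\}$.

*Proof.* Let $a=\min\{1/2,\ L/(16\kappa),\ \sqrt{K/(64|V_0|)}\}$, and suppose that a valid certificate has width below $a/2$. Then the event $\mathcal E=\{B_j<(1+a)/2\text{ for all }j\}$ has probability at least $3/4$ under $\pi^n$.

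Define $\nu_j$ by changing column $j$ of $\pi^n$. Its entries in $V_0$ are independent with mean $(1+a)/2$. In each clique, independently with probability $a$, all its entries are overwritten by $1$. The rows are identically distributed with $\mu_j=(1+a)/2$, and (A2) holds. Hence $\nu_j(\mathcal E)\le\delta$.

Put $\ell_j=\prod_{i\in V_0}(1+a\xi_{ij})$. The case in which no clique is overwritten gives

$$\nu_j(\mathcal E)\ge(1-a)^\kappa\,\mathbf E_{\pi^n}[\ell_j\mathbb 1_{\mathcal E}]\ge\delta^{1/8}\,\mathbf E_{\pi^n}[\ell_j\mathbb 1_{\mathcal E}].$$

If $L\ge K/2$, the Cauchy-Schwarz inequality shows that the last expectation is at least

$$\frac{(3/4)^2}{\mathbf E_{\pi^n}\ell_j^{-1}}=\frac9{16}(1-a^2)^{|V_0|}\ge\frac12\delta^{1/16}.$$

Otherwise $\log N\ge K/2$. Then $\frac1N\sum_j\ell_j$ has mean one and variance at most $(N^{1/32}-1)/N\le1/32$, so the expectation is at least $3/4-32^{-1/2}\ge1/2$ for some $j$. In both cases $\delta\ge\delta^{3/16}/2$, which contradicts $\delta\le1/8$. $\square$

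Under (A1) the union bound of Theorem 2 cannot be avoided. To show this we construct a law that, with constant probability, looks like i.i.d. tasks with one good prior, although all priors are equally bad.

**Theorem 4.** *If $N\ge(64n)^4$, then $\varepsilon_1(\Gamma)\gtrsim\min\big\{1,\ K/\kappa,\ \sqrt{K/|V_0|}\big\}$.*

*Proof.* If $L\ge K/2$, Theorem 3 suffices. Otherwise let

$$a=\min\Big\{\frac12,\ \frac{\log N}{8\kappa},\ \sqrt{\frac{\log N}{8|V_0|}}\Big\},$$

and suppose that a valid certificate has width below $a/2$. Let $\pi_j$ be $\pi$ with the mean of coordinate $j$ lowered to $(1-a)/2$. Then $\pi_j^n(B_j<1/2)\ge3/4$.

A *transversal* $F$ consists of $V_0$ and one vertex from each clique. Every independent set lies in a transversal, and there are at most $2^n$ transversals. Define

$$\mathcal H_j=\Big\{\prod_{i\in V_0}(1-a\xi_{ij})\le N^{1/4}\Big\},\qquad Y_{Fj}=\mathbb 1_{\mathcal H_j}\prod_{i\in F}(1-a\xi_{ij})\in[0,N^{3/8}].$$

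Let $\mathcal H$ be the event that $\sum_jY_{Fj}\le2N$ for all transversals $F$.

Under $\pi_j^n$, Markov's inequality shows that $\mathcal H_j$ fails with probability at most $(1+a^2)^{|V_0|}N^{-1/4}\le N^{-1/8}\le1/8$. The variables $Y_{Fl}$ with $l\ne j$ are independent with means at most one. By Hoeffding's inequality their sum exceeds $3N/2$ with probability at most $\exp(-N^{1/4}/2)\le e^{-32n}$. Since $Y_{Fj}\le N/2$, a union bound gives $\pi_j^n(\mathcal H\cap\mathcal H_j)\ge3/4$. Hence the measure

$$\rho=\frac1N\sum_j\mathbb 1_{\mathcal H\cap\mathcal H_j}\,\pi_j^n$$

gives mass at least $1/2$ to the event $\{\min_jB_j<1/2\}$.

This measure is invariant under permutations of rows within a clique, so it has the same marginal $\omega$ on every transversal. The density of $\omega$ with respect to $\pi^F$ is at most

$$\Big(\frac1N\sum_jY_{Fj}\Big)\,\mathbb 1\Big[\sum_jY_{Fj}\le2N\Big]\le2.$$

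Thus $\pi^F-\omega/2$ is a nonnegative measure. Let $\rho'$ be its image under the map that copies the chosen row of each clique to all vertices of that clique.

The measure $\nu=\rho/2+\rho'$ has marginal $\pi^F$ on every transversal. It is therefore a probability law that satisfies (A1), with $\mu_j=1/2$ for all $j$. But $\nu(\min_jB_j<1/2)\ge1/4>\delta$, a contradiction. $\square$

Theorem 1 restricts the product of the degree and $K$. The next example shows that some such restriction is necessary. It uses hidden variables that can shift a whole column, while an expander keeps their effect almost equal across tasks.

**Theorem 5.** *Let $N\ge(64n)^4$ and $1\le\Delta\le n$. There is a graph with $|\Gamma[v]|\le\Delta$ for all $v$ such that*

$$\varepsilon_2(\Gamma)\gtrsim\min\Big\{1,\ \sqrt{\frac{\log N}n}\Big(\frac{\Delta\log N}{n}\Big)^{1/4}\Big\}.\tag{6}$$

*Proof.* Put $p=\lfloor\frac14\log N\rfloor$ and $r=\lfloor\sqrt{\Delta p/(2n)}\rfloor$. If $p>n$ or $r<3$, the claim follows from Theorem 3 for the empty graph with $\kappa=0$.

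Otherwise we use the theorem of Marcus, Spielman and Srivastava [18]: for all $p$ and $r\ge3$ there is a sum $Z$ of $r$ permutation matrices of order $p$ such that $\|Zz\|\le2\sqrt{r-1}\,\|z\|$ for all $z$ orthogonal to the constant vector.

Assign each task $i$ to a row $c(i)$ of $Z$, with at most $2n/p$ tasks per row. Join two tasks if the supports of their rows intersect. Then $|\Gamma[v]|\le2nr^2/p\le\Delta$. For $\sigma\in\{-1,1\}^p$ with average $\bar\sigma$, put $y_i(\sigma)=(Z\sigma)_{c(i)}/r\in[-1,1]$. The spectral bound gives

$$\sum_i\big(y_i(\sigma)-\bar\sigma\big)^2\le\frac{2n}p\cdot\frac{4rp}{r^2}=\frac{8n}r.$$

Let $a=\min\{1/2,\sqrt{r\log N/(44n)}\}$, which has the order in (6). Suppose that a valid certificate has width below $a/2$.

Give every column $j$ of $X$ an independent uniform vector $\sigma^j$. Given these vectors, the entries of $X$ are independent bits. In an *ordinary* column they have mean $(1+a\bar\sigma^j)/2$. In a *planted* column entry $i$ has mean $(1+ay_i(\sigma^j))/2$. For every $\sigma$, the $\chi^2$-divergence of the planted law from the ordinary one is at most

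$$\prod_i\Big(1+\frac{a^2(y_i(\sigma)-\bar\sigma)^2}{1-a^2\bar\sigma^2}\Big)\le e^{11a^2n/r}\le N^{1/4}.$$

In the first experiment all columns are ordinary. Given the vectors $\sigma^j$ the rows are then i.i.d. Hence the event $\mathcal E$ that $B_j<(1+a\bar\sigma^j)/2+a/2$ for all $j$ has probability at least $3/4$.

In the second experiment every column is planted independently with probability $\alpha=2^{p+2}/N$. The $\chi^2$-divergence between the two laws of $(X,\sigma^1,\dots,\sigma^N)$ is at most

$$\exp(N\alpha^2N^{1/4})-1\le\exp(16N^{-2/5})-1\le\frac1{100}.$$

Their total variation distance is thus at most $1/20$, and $\mathcal E$ has probability at least $7/10$ in the second experiment. With probability at least $1-e^{-4}$, some planted column has $\sigma^j=(-1,\dots,-1)$. So with probability greater than $1/2$, some planted column has $B_j<1/2$.

Now condition on the set of planted columns and on the vectors $\sigma^j$ of the ordinary ones. The rows are identically distributed, and planted columns have $\mu_j=1/2$. A task uses coordinates of the remaining vectors $\sigma^j$ that none of its non-neighbors uses, so (A2) holds. Validity therefore bounds the probability just computed by $\delta$, a contradiction. $\square$

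The main result of this section follows from Theorems 1 to 5. Let $\varepsilon_1(\Delta)$ and $\varepsilon_2(\Delta)$ be the largest optimal widths among graphs on $n$ vertices with $|\Gamma[v]|\le\Delta$ for all $v$.

**Theorem 6.** *Let $N\ge(64n)^4$ and $\Delta\in\{1,\dots,n\}$. Then*

$$\varepsilon_1(\Delta)\asymp\min\Big\{1,\ \sqrt{\frac Kn}+\frac{\Delta K}n\Big\}.$$

*If $\Delta K\log n\le n/20$, then*

$$\varepsilon_2(\Delta)\asymp\sqrt{\frac Kn}+\frac{\Delta L}n.$$

*For every $\Delta$, the width $\varepsilon_2(\Delta)$ is at least of order $\min\{1,\sqrt{K/n}+\Delta L/n\}$, and at least of the order in (6).*

*Proof.* For the upper bounds, apply Theorem 2 to all vertices, and Theorem 1 to two halves of the vertices with $n_0=n/3$ and $\Delta'=\Delta$. The condition on $\Delta K\log n$ implies $\Delta K\le n_0/4$, and it makes the middle term of (2) at most a constant times the first.

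For the lower bounds, take a disjoint union of $\lceil n/\Delta\rceil$ cliques of size at most $\Delta$. Apply Theorems 3 and 4, once with $V_0=\emptyset$ and once with $\kappa=0$. The last claim is Theorem 5. $\square$

Consider fixed $\delta$ and $K=o(n)$. The chromatic bound keeps the i.i.d. rate $\sqrt{K/n}$ only for bounded $\chi^*$. Under (A1) this rate can be kept on all graphs exactly when $\Delta=O(\sqrt{n/K})$. Under (A2) the threshold is $\min\{\sqrt{nK},\,n/K\}$, up to a factor $\log n$ in the second entry. The two assumptions are interchangeable in the chromatic argument, but they allow different rates.

For the chess example of [2] we can treat every instance separately. A *schedule* $G$ is a multigraph without loops, whose vertices are players and whose $n$ edges are games. In its dependency graph $\Gamma_G$ two games are adjacent if they share a player. For a set $W$ of players, let $n_W$ be the number of games with no player in $W$. Define

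$$\varphi_G(\alpha)=\max_W\ \min\Big\{1,\ \frac{\alpha}{|W|},\ \sqrt{\frac K{n_W}}\Big\}.$$

**Theorem 7.** *For every schedule, $\varepsilon_2(\Gamma_G)\asymp\varphi_G(L)$. If $N\ge(64n)^4$, then also $\varepsilon_1(\Gamma_G)\asymp\varphi_G(K)$.*

*Proof.* The games that meet $W$ can be partitioned into at most $|W|$ cliques. The lower bounds therefore follow from Theorems 3 and 4.

For the upper bounds, let $\alpha\in\{L,K\}$ and $\varphi=\varphi_G(\alpha)$. We may assume $\varphi\le1/8$. Put $b=\lceil K/(\alpha\varphi)\rceil\le2K/(\alpha\varphi)$. Let $F$ be a maximal set of games in which every player occurs at most $b$ times, and let $W$ be the set of players who occur exactly $b$ times. Then $|F|\ge b|W|/2$, and maximality gives $|F|\ge n_W$.

By the definition of $\varphi$, either $|W|\ge\alpha/\varphi$ or $n_W\ge K/\varphi^2$. In both cases

$$|F|\ge\frac{b\alpha}{2\varphi}\ge\frac K{2\varphi^2}.\tag{7}$$

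For $\alpha=K$, Theorem 2 with $T=F$ and $\Delta=2b$ gives a width of order $\varphi$.

For $\alpha=L$, split the players uniformly at random into two groups. Let $R$ and $T$ be the games of $F$ inside the first and the second group. By (7), $|F|\ge4b$, so

$$\mathbf E\big[|R|\,|T|\big]\ge\frac{|F|(|F|-2b)}{16}\ge\frac{|F|^2}{32}.$$

Some split therefore has $|R|,|T|\ge|F|/32$. No game of $R$ is adjacent to a game of $T$. Theorem 1 with $\Delta=2b$ and $\Delta'=0$, together with (7), gives a width of order $\varphi$. $\square$

If every player has $d$ games, then $\varphi_G(\alpha)\asymp\min\{1,\sqrt{K/n}+d\alpha/n\}$. Indeed, every $W$ has $n_W\ge n/2$ or $|W|\ge n/(2d)$, and the empty set and the set of all players attain the two terms. For a round-robin tournament of $p$ players, with $N\ge(64n)^4$, we obtain the following orders, capped at one.

| Bound | Width on i.i.d. tasks |
|---|---|
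| Chromatic bound of [2], tuned | $\sqrt{K/p}$ |
| Optimal under (A1) | $K/p$ |
| Optimal under (A2) | $(\sqrt K+L)/p$ |

For fixed $\delta$, the last line is the rate that one would have if all games were known to be independent.

## 4 Changing task environments

We now consider transfer algorithms $A_1,\dots,A_N$, with $Q_{ij}=A_j(S_i,S_{i-1})$ for $i\ge2$. We define $X_{ij}$ as before, using any reference priors determined by earlier tasks. Let $E_i$ consist of the $i$-th environment, task and training set. For a delay $k\ge2$, assume that there are numbers $\mathrm{er}(A_j)$ such that

$$\mathbf E\big[\mathrm{er}_{ij}\mid E_1,\dots,E_{i-k}\big]=\mathrm{er}(A_j)\qquad\text{for all }i\ge2\text{ and all }j.\tag{8}$$

For $k=2$ this is the constant quality assumption of [2], and it becomes weaker as $k$ grows. Splitting into $k$ subsequences, as is done there for two, gives an environment-level term of order $\sqrt{kK/n}$.

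**Theorem 8.** *Let $2\le k\le n$ and $\varepsilon=\min\{1,\sqrt{K/n}+kL/n\}$. There is a certificate $B$ such that, under (8), with probability at least $1-\delta$,*

$$\mathrm{er}(A_j)\le B_j+\frac9{8\sqrt m}\quad\text{for all }j.$$

*If the tasks are i.i.d., then $B_j\le\mathbf EX_{2j}+O(\varepsilon)$ for all $j$ with probability at least $1-\delta$.*

*Conversely, there are $N$ algorithms for which every bound on the $\mathrm{er}(A_j)$ that is valid under (8) has width $\gtrsim\varepsilon$ on i.i.d. tasks.*

*Proof.* If $n<12$ or $k>n/3$, take $B\equiv1$. Otherwise join indices at distance less than $k$. Let $R$ consist of the even indices up to $n/3$, and $T$ of the even indices above $2n/3$. Use the certificate of Theorem 1 with $n_0=n/12$, $\Delta=2k$ and $\Delta'=0$. For i.i.d. tasks the posteriors with even indices depend on disjoint pairs of training sets. For the width claim we restrict the reference priors to be one fixed function $P_j(S_{i-1})$ of the previous training set for each $j$, which includes a fixed prior. The rows with even indices are then i.i.d., and the width analysis applies unchanged. This restriction is part of the second assertion of the theorem; the other two do not need it.

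For validity put $\mu_j=\max\{0,\mathrm{er}(A_j)-9/(8\sqrt m)\}$. Inequality (1) also holds conditionally on the earlier tasks, so (8) gives $\mathbf E[X_{ij}\mid E_1,\dots,E_{i-k}]\ge\mu_j$. In the product in (5), consider the factor whose task $i$ is latest among those with a bet. The other factors are nonnegative, and together with the rows in $R$ they are determined by $E_1,\dots,E_{i-k}$. This factor has conditional mean at most one, so it can be removed. Repeating the argument proves (5), and hence validity.

For the converse, use the tasks of Section 2 and let $A_j$ always return $h_j$. Apply the proof of Theorem 3, once with $\kappa=0$, and once with $V_0=\emptyset$ and $\lceil n/k\rceil$ blocks of at most $k$ consecutive tasks as cliques. Take the $i$-th environment to be the conditional law of $t_i$ given the earlier tasks. Under every law $\nu_j$ in that proof, $t_i$ is independent of $t_1,\dots,t_{i-k}$, so (8) holds. The two resulting lower bounds give the claim. $\square$

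Thus, with such reference priors, the i.i.d. rate can be retained on i.i.d. tasks while tolerating delays up to order $\sqrt{nK}/L$. When $K=o(n)$, no larger order of delay can be tolerated.

## 5 Conclusion

We have measured how much of the slowdown in the bounds of [2] is forced by the mere possibility of dependence. For sufficiently large finite sets of priors and on i.i.d. tasks, it can be reduced to an additive term. Under the assumption used by the chromatic argument, that term is $\Delta K/n$ on the worst graph. Under independence from all non-neighbors jointly it is $\Delta L/n$, as long as $\Delta K\log n\le n/20$. For tournaments we obtained matching bounds for every schedule.

Our certificates are not computationally efficient, and we have not treated general hyper-priors. Their tightness is proved only for i.i.d. tasks and, in Section 4, for reference priors that depend on at most the previous training set. For general graphs under (A2), the exact width beyond the range of Theorem 6 remains open, and Theorem 5 shows that an additional term appears there.

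## References

[1] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[2] A. Pentina and C. H. Lampert. Lifelong learning with non-i.i.d. tasks. *NIPS*, 2015.

[3] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

[4] L. Ralaivola, M. Szafranski and G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data. *JMLR*, 2010.

[5] Y. Wang, Z.-C. Guo and J. Ramon. Learning from networked examples. *ALT*, 2017.

[6] R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: a survey. *Machine Learning*, 2024.

[7] C. H. Lampert, L. Ralaivola and A. Zimin. Dependency-dependent bounds for sums of dependent random variables. arXiv:1811.01404.

[8] B. Abélès, E. Clerico and G. Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977.

[9] A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. *COLT*, 2018.

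[10] I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.

[11] M. Mohri and A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. *NIPS*, 2008.

[12] M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.

[13] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[15] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[16] J. Fang, W. Dong and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[17] E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

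[18] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 2018.

[19] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## Supplementary material

**Lemma 1.** *In the proof of Theorem 1, let the rows in $R\cup T$ be i.i.d. and let $C_0$ be a sufficiently large absolute constant. For every fixed draw and every $i$, step $i$ is bad with probability at most $e^{-84K}$.*

*Proof.* We first treat (G1). For an extension $M'$ of $M_i$, the sum of $X_{vj}-\mu_j$ over $R(M')$ equals the sum over $R(M_i)$ minus the sum over $R(M_i)\setminus R(M')$. Since $|R(M')|\ge|R|/2$, it suffices that both sums are smaller than $\eta|R|/8$ in absolute value.

An extension adds at most $J+1\le K$ vertices to $M_i$. There are thus at most $(n+1)^K\le n^{2K}$ extensions, and the second sum has at most $K\Delta'$ terms. By Hoeffding's inequality, (G1) fails with probability at most

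$$2N\exp\Big(-\frac{\eta^2|R|}{32}\Big)+2Nn^{2K}\exp\Big(-\frac{\eta^2|R|^2}{32K\Delta'}\Big),$$

where the second term is absent if $\Delta'=0$. We have $\eta^2|R|\ge C_0^2K$ and $\eta^2|R|^2\ge C_0^2K^2\Delta'\log n$. For large $C_0$ the probability is therefore at most $e^{-84K}/2$.

Now condition on the rows in $R$, and suppose that (G1) holds. Let $\mathcal G$ be the set of vectors

$$g=\big(d_{j,\tau}(M_i+v)-d_{j,\tau}(M_i)\big)_{v\in T}\in\{0,1\}^T,\qquad j\le N,\quad\tau\in\eta\mathbb Z.$$

By (4), $g\equiv1$ if $\tau\le\mu_j-\eta/2$, and $g\equiv0$ if $\tau\ge\mu_j+\eta/2$. For each $j$ at most one multiple of $\eta$ lies strictly between these values. Hence $|\mathcal G|\le N+2$.

Since $e^g=1+(e-1)g$ for $g\in\{0,1\}$, every vector of ratios in (G2) has the form

$$r_v=\frac{e^{g_v}}{1+(e-1)y_v},\qquad g\in\mathcal G,\quad y\in\operatorname{conv}\mathcal G.$$

Fix $j$ and $g$, and let $\Psi$ be the supremum over $y$ of $\sum_{v\in U_i}r_v(X_{vj}-\mu_j)$. Each summand has mean zero and is a $5$-Lipschitz function of $y_v$. Let $\zeta_v$ be independent uniform signs. Symmetrization, the contraction lemma and Massart's lemma [19, Chapter 26] give

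$$\mathbf E\,\Psi\le10\,\mathbf E\max_{g'\in\mathcal G}\sum_{v\in U_i}\zeta_vg'_v\le10\sqrt{2|T|\log(N+2)}\le\frac{\eta|T|}{32},$$

where the last step holds for large $C_0$.

Changing one row changes $\Psi$ by at most $e$. By McDiarmid's inequality, $\Psi$ exceeds $\eta|T|/16$ with probability at most $\exp(-\eta^2|T|/(512e^2))$. There are at most $N(N+2)$ pairs $(j,g)$, and $\eta^2|T|\ge C_0^2K$. For large $C_0$, condition (G2) thus fails with conditional probability at most $e^{-84K}/2$. $\square$
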